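\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand\cR{\mathcal{R}}
\newcommand\cF{\mathcal{F}}
\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand{\bFDR}{\textnormal{bFDR}}
\newcommand{\Regret}{\textnormal{Regret}}

\title{Clearing the margin: Oracle guarantees for boundary\\ false discovery rate control under known dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The boundary false discovery rate (bFDR) is the probability that the last rejected hypothesis is null. For independent $p$-values, the support line procedure controls it while minimizing an empirical classification loss. We show that this procedure is the equilibrium of a matching market, and that the equilibrium exists and controls the bFDR whenever each null hypothesis specifies a conditional law for the data under which its $p$-value is uniform. If the conditional likelihood ratios are monotone, as for one-sided tests in continuous exponential families, the equilibrium satisfies in expectation the basic inequality of empirical risk minimization, with no remainder and no restriction on the strength of the dependence. For $m$ one-sided $z$-tests with known correlation matrix $\Sigma$, at a fixed level and null proportion, its regret against the best fixed threshold is $O((\|\Sigma\|/m)^{2/3})$, uniformly in the nonnegative means. In stationary Gaussian noise with a known spectral density bounded away from zero and infinity, a version that learns its ranking from the data keeps finite-sample control and asymptotically attains the full Bayes risk. It does so without knowledge of the prior, for every nonnegative stationary ergodic signal whose posterior null probabilities lie strictly between zero and one. We know no efficient algorithm for the equilibrium. For $z$-tests whose optimal threshold is bounded away from zero, we give a polynomial-time substitute with finite-sample control and the above regret rate up to a factor $\log^2m$.
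\end{abstract}

\section{Introduction}\label{sec-intro}

When every discovery leads to a follow-up study, the decision of where to end the list of discoveries turns on the quality of its last entry. \citet{sxf} made this the basis of an error criterion. For $i=1,\dots,m$, let $H_i=0$ if the $i$th hypothesis is null and $H_i=1$ if not, and let $\pi_0=m_0/m$ be the fraction of nulls. A procedure ranks the hypotheses and rejects an initial segment $\cR$ of the ranking, ending with an index $I$; we put $I=0$ if $\cR$ is empty. Its {\em boundary false discovery rate} \citep{xsf} is
\[
\bFDR(\cR)\coloneqq\P\{I\ne0,\ H_I=0\}.
\]
In a Bayesian model this is the expected posterior null probability, or local false discovery rate \citep[lfdr,][]{efron}, of the last rejection.

The {\em support line} (SL) procedure of \citet{sxf} rejects the $p$-values up to the largest maximizer of $\ell F_m(t)-t$, where $F_m$ is their empirical distribution function and $\ell\le1$ is the level. It has two properties. If the $p$-values are independent and the nulls are uniform, its bFDR is exactly $\pi_0\ell$. It also minimizes an estimate of the weighted classification loss, and as a result its regret in a regular two-groups model is of order $m^{-2/3}$.

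Dependence separates these properties. SL still minimizes the estimated loss, but \citet{li} show that, even under positive regression dependence, its bFDR at $\ell=0.05$ can exceed $72\%$ with 50 nulls and 50 non-nulls. Control under arbitrary dependence is available through closed testing \citep{zhang}. There are also versions of SL for conformal $p$-values \citep{gao} and for knockoff statistics \citep{soloff}, which exploit the symmetries of those settings; the latter has a regret bound relative to thresholding the knockoff statistics. \citet{zhu} list bFDR control under dependence as a direction for future work. \citet[Section 4.2]{sxf} raise a second difficulty: under dependence the Bayes rule uses the posterior given {\em all} the data, and the best $p$-value threshold may fall well short of it.

We address both difficulties in models where the dependence is known, in the sense of \citet{fl}. Let $X$ denote the data.
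\begin{enumerate}
\item[(A1)] For each $i$ there are a statistic $S_i$ and a known kernel $Q_i(\cdot\mid s)$, concentrated on $\{S_i=s\}$, that is the law of $X$ given $S_i=s$ whenever $H_i=0$. The $p$-value $p_i$ is uniform under every $Q_i(\cdot\mid s)$.
\end{enumerate}
Our main efficiency result also requires that smaller $p$-values carry stronger evidence.
\begin{enumerate}
\item[(A2)] For each $i$, the true law of $X$ given $S_i=s$ has a density $f_i(p_i\mid s)$ with respect to $Q_i(\cdot\mid s)$, and $f_i(\cdot\mid s)$ is non-increasing.
\end{enumerate}

Our procedure is defined as follows. Rank the hypotheses by $p$-value, breaking ties by index. Given measurable {\em cutoffs} $c_i(S_i)\in[0,1]$, call $i$ {\em eligible} if $p_i\le c_i(S_i)$. Let $I$ be the eligible index that is ranked last, and reject it together with everything ranked before it. Call the cutoffs {\em feasible} if
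\begin{equation}\label{eq-feasible}
Q_i(I=i\mid s)\le \ell/m\qquad\text{for all $i$ and $s$.}
\end{equation}
Raising one cutoff makes every other hypothesis less likely to be last, which leaves room to raise the other cutoffs too. As a result there is a pointwise greatest feasible system of cutoffs. We call the procedure that uses it the {\em equilibrium support line} (ESL). For independent $p$-values, ESL is the SL procedure.

Error control alone is easy to obtain, since the Bonferroni cutoffs $c_i=\ell/m$ are feasible. The substance of our main result is that ESL also inherits the second property of SL. Let $R=|\cR|$, let $\tau=p_I$ be the threshold (zero if $I=0$), and let $F=\E F_m$. Theorem~\ref{thm-main} shows that under (A1) and (A2),
\begin{equation}\label{eq-basic}
\E\left[\frac{\ell R}{m}-\tau\right]\;\ge\;\max_{0\le t\le1}\,\{\ell F(t)-t\}.
\end{equation}
For SL this inequality is immediate from the definition, and it is the usual starting point for a regret analysis. ESL satisfies it for every $m$ and however strong the dependence, although in general it does not maximize $\ell F_m(t)-t$.

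\subsection{The weighted classification loss and two oracles}

Let $V$ be the number of false rejections, and fix a break-even probability $\alpha\in(0,1)$. As in \citet{sxf}, we evaluate procedures by the loss
\[
L(\cR)\coloneqq\frac{V/\alpha-R}{m}.
\]
If $\alpha=\pi_0\ell$, rejecting the $p$-values below a fixed $t$ has risk $t/\ell-F(t)$. Write $t_\ell$ for a minimizer, and define
\begin{equation}\label{eq-regret}
\Regret(\cR)\coloneqq\E L(\cR)-\{t_\ell/\ell-F(t_\ell)\}.
\end{equation}
Whenever we use~\eqref{eq-regret}, it is understood that $\alpha=\pi_0\ell\in(0,1)$.

In a Bayesian model there is a more demanding benchmark, the rule that rejects when $\P\{H_i=0\mid X\}\le\alpha$. The two oracles agree in the independent two-groups model with a monotone alternative \citep{sc07}, but generally differ under dependence \citep{sc09}. We return to the second oracle in Section~\ref{sec-bayes}.

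\subsection{Models with known conditional nulls}

Independent $p$-values with uniform nulls satisfy (A1) with $S_i=p_{-i}$, and they satisfy (A2) if their densities are non-increasing.

Next let $X$ be the sufficient statistic of an exponential family with density proportional to $e^{\theta^\top x}$, and test $\theta_i=0$ against $\theta_i>0$. Take $S_i=X_{-i}$, and let $p_i$ be the conditional null survival function evaluated at $X_i$. If the conditional laws are continuous, then (A1) holds. So does (A2), because the conditional likelihood ratio is proportional to $e^{\theta_iX_i}$. These $p$-values give the classical uniformly most powerful unbiased tests \citep[Chapters 4--5]{lr}. They include the one-sided $t$-tests in a Gaussian linear model with unknown variance.

Our running example is the {\em Gaussian model}
\begin{equation}\label{eq-gauss}
X\sim\mathcal N(\mu,\Sigma),\qquad\mu\in[0,\infty)^m,\qquad H_i=1\{\mu_i\ne0\},\qquad p_i=\bar\Phi(X_i),
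\end{equation}
where $\Sigma$ is a known positive definite correlation matrix with columns $\Sigma_i$ and largest eigenvalue $\|\Sigma\|$. Here $S_i=X-X_i\Sigma_i$ is independent of $X_i$, and both assumptions hold. The {\em two-sided Gaussian model} has $\mu\in\mathbb R^m$ and $p_i=2\bar\Phi(|X_i|)$. It satisfies (A1), but generally not (A2).

\subsection{Outline and contributions}

Section~\ref{sec-control} constructs ESL, proves bFDR control and~\eqref{eq-basic}, identifies ESL with SL under independence, and treats the estimation of $\pi_0$. Section~\ref{sec-regret} gives a uniform regret bound in the Gaussian model, and a prior-free procedure that attains the full Bayes risk for nondegenerate ergodic signals in known stationary Gaussian noise. Section~\ref{sec-compute} gives a polynomial-time substitute for ESL in the Gaussian models.

We borrow two main ideas. Bounding each hypothesis's share of the error rate given $S_i$ is the conditional calibration of \citet{fl}, who developed it, with a recursive refinement, for the FDR. Our recursion is the deferred acceptance algorithm of \citet{gs}, in the cutoff form used by \citet{al}; see \citet{hhp} for a related stable allocation of a continuous measure. To our knowledge, the link between stable matching and the support line is new, as are the oracle results that follow from it.

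\section{Finite-sample control and an oracle inequality}\label{sec-control}

\subsection{Main result}

Let $V(t)$ be the number of null $p$-values in $[0,t]$.

\begin{theorem}\label{thm-main}
Under \textnormal{(A1)}, the ESL procedure at level $\ell>0$ exists and satisfies
\begin{equation}\label{eq-control}
\pi_0\ell\,\bigl(1-2\P\{\tau>1/2\}\bigr)\;\le\;\bFDR(\cR)\;\le\;\pi_0\ell.
\end{equation}
If \textnormal{(A2)} also holds, then so does~\eqref{eq-basic}, and
\begin{equation}\label{eq-null-regret}
\Regret(\cR)\;\le\;\frac1\alpha\,\E\left[\frac{V(\tau)}m-\pi_0\tau\right].
\end{equation}
\end{theorem}

By~\eqref{eq-null-regret}, for fixed $\alpha$, ESL is asymptotically as good as the best fixed threshold as soon as the empirical distribution of the {\em null} $p$-values converges to the uniform. No convergence is required of the non-nulls.

We construct the procedure in a more general form that we will need later. Rank the hypotheses by arbitrary {\em scores} $T_i(X)\in[0,1]$, smallest first, where $T_i$ has no atoms under any $Q_i(\cdot\mid s)$. Restrict the cutoffs to $[0,\bar c]$ for a {\em cap} $\bar c\in(0,1]$, call $i$ eligible if $T_i\le c_i(S_i)$, and replace $\ell/m$ in~\eqref{eq-feasible} by a measurable {\em budget} $b_i(s)\ge0$. Unless we say otherwise, $T_i=p_i$, $\bar c=1$ and $b_i=\ell/m$.

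\begin{lemma}\label{lem-clear}
There is a feasible system $c^*$ such that $c^*\ge c$ pointwise for every feasible $c$. Moreover, under $c^*$,
\begin{equation}\label{eq-clear}
Q_i(I=i\mid s)=b_i(s)\qquad\text{whenever }c_i^*(s)<\bar c.
\end{equation}
\end{lemma}

In particular, ESL rejects everything that any feasible cutoff procedure rejects. We first deduce the theorem from the lemma.

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Write $c_i=c_i^*(S_i)$. For a null $i$, feasibility and~\eqref{eq-clear} give
\[
\frac\ell m\,\P\{c_i<1\}\le\P\{I=i\}\le\frac\ell m .
\]
Since $p_i$ is uniform given $S_i$, we have $\P\{c_i=1\}=2\P\{c_i=1,\,p_i>1/2\}\le2\P\{\tau>1/2\}$. Summing over the nulls proves~\eqref{eq-control}.

Now assume (A2), write $f_i(u)=f_i(u\mid S_i)$, and fix $u\in(0,1)$. Suppose $c_i<u$. By~\eqref{eq-clear}, the event $\{I=i\}$ has $Q_i$-probability exactly $\ell/m$. On this event $p_i<u$, so the likelihood ratio is at least $f_i(u)$. Hence
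\begin{equation}\label{eq-lower}
\P\{\tau<u\}\;\ge\;\sum_i\P\{I=i,\ c_i<u\}\;\ge\;\frac\ell m\sum_i\E\bigl[f_i(u)1\{c_i<u\}\bigr].
\end{equation}
In the other direction, the event $\{I=i,\,p_i\ge u\}$ requires $c_i\ge u$. Its $Q_i$-probability is at most $\ell/m$, and the likelihood ratio on it is at most $f_i(u)$. Hence
\begin{equation}\label{eq-upper}
\P\{\tau\ge u\}\;\le\;\frac\ell m\sum_i\E\bigl[f_i(u)1\{c_i\ge u\}\bigr].
\end{equation}

Fix $t\in[0,1]$. Integrate~\eqref{eq-lower} over $u\in(0,t)$ and~\eqref{eq-upper} over $u\in(t,1)$. Because $f_i$ is the density of $p_i$ given $S_i$,
\begin{align*}
\E(t-\tau)_+&\;\ge\;\frac\ell m\,\E\,\#\{i:c_i<p_i\le t\}\;\ge\;\ell\,\E\bigl(F_m(t)-R/m\bigr)_+,\\
\E(\tau-t)_+&\;\le\;\frac\ell m\,\E\,\#\{i:t<p_i\le c_i\}\;\le\;\ell\,\E\bigl(R/m-F_m(t)\bigr)_+.
\end{align*}
The last step in each line uses two facts: every eligible hypothesis is rejected, and the sets $\cR$ and $\{i:p_i\le t\}$ are nested. Subtracting the second line from the first gives $t-\E\tau\ge\ell F(t)-\ell\,\E R/m$, which is~\eqref{eq-basic}. Finally,
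\[
L(\cR)=\left(\frac\tau\ell-\frac Rm\right)+\frac1\alpha\left(\frac Vm-\pi_0\tau\right)
\]
and $V\le V(\tau)$, so~\eqref{eq-null-regret} follows.
\end{proof}

The lemma describes a market between data sets and the slices $\{S_i=s\}$ of the sample space. Each data set lies on $m$ slices, and matching it to the $i$th means making $i$ the last rejection. Data sets prefer more rejections. A slice has capacity $b_i(s)$ and prefers data sets with smaller $T_i$. In the proof, oversubscribed slices lower their cutoffs until the market clears.

\begin{proof}[Proof of Lemma~\ref{lem-clear}]
For a system $c$, let $B_i(c)$ be the event that no hypothesis ranked after $i$ is eligible. Then $\{I=i\}=\{T_i\le c_i(S_i)\}\cap B_i(c)$. Define
\begin{align*}
D_i(t,s;c)&\coloneqq Q_i\bigl(\{T_i\le t\}\cap B_i(c)\mid s\bigr),\\
(\Gamma c)_i(s)&\coloneqq\max\{t\in[0,\bar c]:D_i(t,s;c)\le b_i(s)\}.
\end{align*}
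As a function of $t$, $D_i$ is continuous and non-decreasing, and it vanishes at zero. So the maximum exists, and the constraint holds with equality at the maximum if that is below $\bar c$. The map $(\Gamma c)_i$ is measurable because $\{(\Gamma c)_i\ge t\}=\{D_i(t,\cdot\,;c)\le b_i\}$ for $t\in[0,\bar c]$.

A system $c$ is feasible exactly when $c\le\Gamma c$. If $c\le c'$, then $B_i(c)\supseteq B_i(c')$, so $\Gamma c\le\Gamma c'$. Put $c^0\equiv\bar c$ and $c^{k+1}=\Gamma c^k$. By induction, the sequence $c^k$ decreases and stays above every feasible system. Let $c^*$ be its pointwise limit.

If $T_j>c_j^*(S_j)$, then $T_j>c_j^k(S_j)$ for all large $k$. Therefore $B_i(c^k)$ increases to $B_i(c^*)$, and for each $s$ we have $D_i(t,s;c^k)\to D_i(t,s;c^*)$ uniformly in $t$. It follows that
\[
D_i\bigl(c_i^{k+1}(s),s;c^k\bigr)\to D_i\bigl(c_i^*(s),s;c^*\bigr).
\]
The left side is always at most $b_i(s)$. It equals $b_i(s)$ for large $k$ if $c_i^*(s)<\bar c$. This proves feasibility and~\eqref{eq-clear}.
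\end{proof}

\begin{remark}[Sharpness]
Let $\ell\le1$, let all the $p$-values be equal, and let each $S_i$ be constant. Then $c_i^*=(m-i+1)\ell/m$. If the common $p$-value is uniform on $[0,\ell]$, the two sides of~\eqref{eq-basic} are $\ell/(2m)$ and $0$.
\end{remark}

\begin{remark}[The max-lfdr]
Under a prior, the bFDR equals $\E\max_{i\in\cR}\P\{H_i=0\mid X\}$ whenever the ranking agrees with the posterior. This happens in the equicorrelated Gaussian model under every exchangeable prior on $[0,\infty)^m$. Indeed, the likelihood is $\exp(\mu^\top\Sigma^{-1}X)$ times a symmetric function of $\mu$, and $\Sigma^{-1}X$ is ordered like $X$. Swapping $\mu_i$ and $\mu_j$ then shows that $X_i\ge X_j$ implies $\P\{H_i=0\mid X\}\le\P\{H_j=0\mid X\}$. So in the equicorrelated example of \citet{sxf}, ESL controls the max-lfdr computed from the full posterior.
\end{remark}

\subsection{Relationship to the support line}

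\begin{proposition}\label{prop-sl}
Suppose $X=(p_1,\dots,p_m)$, $S_i=p_{-i}$ and $\ell\le1$. Then ESL and SL have the same rejection set at Lebesgue-almost every point of $[0,1]^m$.
\end{proposition}

\begin{proof}
Let $M_i(t)$ be the maximum of $\frac\ell m\#\{j\ne i:p_j\le u\}-u$ over $u\in[t,1]$. SL rejects $i$ exactly when $M_i(p_i)+\ell/m\ge M_i(0)$. Since $M_i$ is non-increasing and left-continuous, this condition has the form $p_i\le c_i(p_{-i})$. Lemma~2 of \citet{sxf} states that, for fixed $p_{-i}$, the values of $p_i$ that make $i$ the last SL rejection have Lebesgue measure $\ell/m$. Thus SL is a feasible cutoff procedure, and ESL rejects a superset of its rejections.

Now draw the $p_i$ independently from the density $g(t)=3/2-t$. For any procedure,
\[
\E\left[\frac{1\{I\ne0\}}{g(p_I)}\right]=\sum_i\E\,Q_i(I=i\mid S_i).
\]
The right side equals $\ell$ for SL and is at most $\ell$ for ESL. Since $1/g$ is positive and strictly increasing, the two nested rejection sets agree almost surely.
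\end{proof}

\subsection{Estimating $\pi_0$}

In the Gaussian model we can remove the factor $\pi_0$ with the estimator of \citet{storey}, after replacing its offset of one by a number $\kappa\ge\|\Sigma\|$. For $\lambda\in[0,1)$, let
\begin{equation}\label{eq-budget}
\hat\pi_0\coloneqq\frac{\kappa+\#\{j:p_j>\lambda\}}{(1-\lambda)m},\qquad
b_i(s)\coloneqq\frac\alpha m\int\frac{Q_i(dx\mid s)}{\hat\pi_0(x)}.
\end{equation}

\begin{proposition}\label{prop-adapt}
In the Gaussian model~\eqref{eq-gauss}, ESL with the budgets~\eqref{eq-budget} has $\bFDR\le\alpha$, for any atomless scores and any cap.
\end{proposition}

This and all remaining proofs are in the Appendix.

\section{Regret analysis}\label{sec-regret}

\subsection{The best fixed threshold}

In the Gaussian model, Theorem~\ref{thm-main} gives a rate with no further condition on the means or the correlations.

\begin{theorem}\label{thm-rate}
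For each $\ell\in(0,1)$ there is a constant $C_\ell$ such that, in the Gaussian model~\eqref{eq-gauss} with any $m$, $\Sigma$ and $\mu$ for which $\pi_0>0$, the ESL procedure satisfies
\[
\E\bigl(F(\tau)-F(t_\ell)\bigr)^2\le C_\ell\left(\frac{\|\Sigma\|}m\right)^{2/3}
\qquad\text{and}\qquad
\Regret(\cR)\le\frac{C_\ell}\alpha\left(\frac{\|\Sigma\|}m\right)^{2/3}.
\]
\end{theorem}

This is the rate that \citet{sxf} obtain for SL under independence, with $m$ replaced by the effective sample size $m/\|\Sigma\|$. Their assumption on the derivative of the density is not needed here, because a Gaussian mixture always has the required curvature at $t_\ell$ (Lemma~\ref{lem-curve}).

\subsection{The full Bayes rule}\label{sec-bayes}

Since Lemma~\ref{lem-clear} allows arbitrary scores, we may rank the hypotheses by an estimate of the posterior fitted to the same data. Suppose that we observe $X_1,\dots,X_m$ from the process
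\begin{equation}\label{eq-stationary}
X_i=\mu_i+\xi_i,\qquad\mu_i\ge0,\qquad i\in\mathbb Z.
\end{equation}
The noise $\xi$ is a stationary standard Gaussian sequence with known autocorrelations $r_j$, whose spectral density is bounded away from zero and infinity. Fix $\kappa$ such that the eigenvalues of all its covariance matrices lie in $[1/\kappa,\kappa]$.

We estimate the posterior by counting local patterns, in the manner of the universal denoiser of \citet{dude}. At resolution $k$, the {\em context} $a_i$ lists the numbers $X_{i+j}-r_jX_i$ for $0<|j|\le k$, each rounded down to a multiple of $2^{-k}$ and truncated to $[-k,k]$. The {\em bin} $d_i$ is the dyadic interval of length $2^{-k}$ that contains $p_i$, and $d^*$ is the rightmost bin. Let $k=k_m\ge0$ be the largest resolution with at most $m^{1/8}$ possible pairs $(a,d)$, so that $k_m\to\infty$. Let $N(a,d)$ count the indices $k<i\le m-k$ with $(a_i,d_i)=(a,d)$, and set
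\begin{equation}\label{eq-score}
\hat\Lambda_i\coloneqq\min\left\{1,\ \frac{N(a_i,d^*)+m^{3/4}}{N(a_i,d_i)+m^{3/4}}\right\},\qquad
T_i\coloneqq\Bigl(1-\frac1m\Bigr)\hat\Lambda_i+\frac{p_i}m,
\end{equation}
with $\hat\Lambda_i=1$ for the first and last $k$ indices. The term $p_i/m$ removes atoms.

\begin{theorem}\label{thm-bayes}
In the model~\eqref{eq-stationary}, run ESL with the scores~\eqref{eq-score}, the cap $\bar c=\alpha$, and the budgets~\eqref{eq-budget} for $\lambda=1-2^{-k}$. Then $\bFDR(\cR)\le\alpha$ for every $m$ and every fixed nonnegative $\mu$.

Suppose further that $\mu$ is stationary, ergodic and independent of $\xi$, and let
\[
\Lambda_i\coloneqq\P\{H_i=0\mid(X_j)_{j\in\mathbb Z}\}.
\]
If $\P\{H_0=0\}>0$ and $\Lambda_0<1$ almost surely, then
\[
\E L(\cR)\;\to\;-\alpha^{-1}\,\E(\alpha-\Lambda_0)_+\qquad\text{as }m\to\infty.
\]
\end{theorem}

The limit is the risk of the rule $\{i:\Lambda_i\le\alpha\}$, which knows the law of the signal and sees the whole infinite sequence. No procedure has smaller risk. Ours uses only $\alpha$ and the noise covariance.

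The condition $\Lambda_0<1$ says that the data never establish a null with certainty. It holds whenever $\P\{\mu_0>0\mid(\mu_j)_{j\ne0}\}>0$ almost surely, because shifting one coordinate of $\xi$ changes its law to an equivalent one. In particular, the theorem covers the autoregressive example of \citet{sxf}, and there it closes the gap to the full Bayesian analysis that they point out.

\section{Computation}\label{sec-compute}

The recursion in Lemma~\ref{lem-clear} nests one more integral at each step, and we do not know how to evaluate its limit efficiently in general. In the Gaussian models, a smoothed procedure needs only one calibration step.

Let $m\ge2$ and $h=(\|\Sigma\|/m)^{1/3}\log m$. Let $K(u)=\frac{35}{32}(1-u^2)_+^3$, $K_h(u)=K(u/h)/h$, and $\hat f(t)=m^{-1}\sum_jK_h(p_j-t)$. Define
\[
\hat t\coloneqq\max\left\{t\in[2h,1-2h]:\hat f(t)\ge\frac1{\ell(1-2h)}\right\},\qquad
w_i(X)\coloneqq\frac{K_h(p_i-\hat t)}{m\hat f(\hat t)}.
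\]
If the set is empty, put $w_i=0$ and reject nothing. Otherwise proceed as follows.
\begin{enumerate}
\item Draw an index $i$ with probability $w_i(X)$.
\item Draw $X^1,\dots,X^m$ independently from $Q_i(\cdot\mid S_i)$, and let $\bar w_i$ be the average of $w_i$ over $X,X^1,\dots,X^m$.
\item With probability $\min\{1,\ell/(m\bar w_i)\}$, reject $i$ and every hypothesis with a smaller $p$-value. Otherwise reject nothing.
\end{enumerate}
The function $\hat f$ is piecewise polynomial of degree six with $O(m)$ pieces. Given $\|\Sigma\|$, the procedure therefore takes $O(m^2\log m)$ operations, counting root finding at fixed degree as one operation.

\begin{theorem}\label{thm-fast}
Let $\ell\in(0,1)$. In the one-sided or two-sided Gaussian model, this procedure has $\bFDR\le\pi_0\ell$. If $\pi_0>0$ and $t_\ell\ge t_0>0$, then
\[
\Regret(\cR)\le\frac{C_{\ell,t_0}}\alpha\left(\frac{\|\Sigma\|}m\right)^{2/3}\log^2m.
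\]
\end{theorem}

\section{Discussion}

The SL procedure can be described as an empirical risk minimizer or as the greatest feasible system of cutoffs. The descriptions coincide under independence. Under known dependence, the second retains error control and, given monotone likelihood ratios, retains the expected-loss inequality of the first.

Several questions remain open. All our results require the conditional null laws, so they do not cover an unknown correlation matrix. We have proved~\eqref{eq-basic} only under (A2), which excludes most two-sided tests. The procedure of Section~\ref{sec-compute} is randomized, its bandwidth was chosen for the proof, and we have not studied its performance at moderate $m$. Finally, an efficient algorithm for the equilibrium would turn Theorems~\ref{thm-main} and~\ref{thm-bayes} from statements about what is attainable into practical methods.

\appendix
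\section{Proofs}

We use the following inequality of \citet[Theorem 1(i)]{cdp}. Let $Y_1,\dots,Y_q$ be jointly Gaussian vectors whose joint covariance is at most $\kappa$ times its block diagonal part, in the positive semidefinite order. Then, for nonnegative measurable $g_j$,
\begin{equation}\label{eq-cdp}
\E\prod_jg_j(Y_j)\le\prod_j\bigl(\E\,g_j(Y_j)^\kappa\bigr)^{1/\kappa}.
\end{equation}
For bounded $g_j$, applying this to $e^{ug_j}$ and letting $u\to0$ gives
\begin{equation}\label{eq-var}
\textstyle\operatorname{Var}\sum_jg_j(Y_j)\le\kappa\sum_j\operatorname{Var}g_j(Y_j).
\end{equation}

\subsection{Estimation of $\pi_0$}

\begin{proof}[Proof of Proposition~\ref{prop-adapt}]
For a null $i$ we have $\P\{I=i\}\le\E b_i(S_i)=(\alpha/m)\E[1/\hat\pi_0]$, so it suffices to show that
\begin{equation}\label{eq-pi0}
\E\bigl[(m_0/m)/\hat\pi_0\bigr]\le1.
\end{equation}
Let $N$ count the null $p$-values above $\lambda$, and put $\beta=m_0(1-\lambda)/\kappa$. For $z\in(0,1)$,~\eqref{eq-cdp} gives
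\[
\E z^{N/\kappa}\le\bigl(1-(1-\lambda)(1-z)\bigr)^{m_0/\kappa}\le e^{-\beta(1-z)}.
\]
The left side of~\eqref{eq-pi0} is therefore at most $\beta\,\E(1+N/\kappa)^{-1}=\beta\int_0^1\E z^{N/\kappa}\,dz\le1$.
\end{proof}

\subsection{Regret against the best fixed threshold}

The next two lemmas hold in both Gaussian models. Put $n=m/\|\Sigma\|\ge1$ and $f=F'$.

Suppose $|g_j|\le B$ and $m^{-1}\sum_j\E g_j(X_j)^2\le\sigma^2$, and let $W=m^{-1}\sum_j\{g_j(X_j)-\E g_j(X_j)\}$. By~\eqref{eq-cdp},
\[
\log\E e^{uW}\le n\sigma^2B^{-2}\bigl(e^{|u|B/n}-1-|u|B/n\bigr).
\]
This is the usual bound for an average of $n$ independent terms, so Bernstein's inequality follows:
\begin{equation}\label{eq-bernstein}
\P\{|W|\ge y\}\le2\exp\left(-\frac{ny^2}{2\sigma^2+2By/3}\right).
\end{equation}
For $A\subseteq\{1,\dots,m\}$, let $W_A(t)=m^{-1}\sum_{j\in A}(1\{p_j\le t\}-\P\{p_j\le t\})$. Put $Z_A(t)=W_A(t)-W_A(t_\ell)$ and $\Delta(t)=|F(t)-F(t_\ell)|$.

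\begin{lemma}\label{lem-max}
For every $\gamma>0$, we have $\E\sup_t\{|Z_A(t)|-\gamma\Delta(t)^2\}\le C_\gamma n^{-2/3}$.
\end{lemma}

\begin{proof}
We use standard chaining and peeling. By~\eqref{eq-bernstein}, if $\delta\ge1/n$, the increment of $W_A$ over an interval of $F$-mass at most $\delta$ has $L^4$ norm at most $C\sqrt{\delta/n}$.

For $\delta\ge1/n$, let $M(\delta)=\sup\{|Z_A(t)|:\Delta(t)\le\delta\}$. Bisect each side of this range repeatedly by $F$-mass, down to the level $q$ at which $2^{-q}\delta\in[1/n,2/n)$. The largest increment at level $j$ has $L^4$ norm at most $C2^{j/4}\sqrt{2^{-j}\delta/n}$. The interval between $t_\ell$ and $t$ consists of at most one piece from each level and part of one level-$q$ piece. By monotonicity of the counts, the absolute increment over that part exceeds the absolute increment over the whole piece by at most $2/n$. Summing over $j$ gives $\|M(\delta)\|_4\le C\sqrt{\delta/n}$.

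Let $\delta_j=2^jn^{-1/3}$. The supremum in the lemma is at most
\[
M(\delta_0)+\sum_{j\ge0}\bigl(M(\delta_{j+1})-\gamma\delta_j^2\bigr)_+.
\]
Since $(x-a)_+\le x^4/a^3$, its expectation is at most $Cn^{-2/3}+C\gamma^{-3}n^{-2}\sum_j\delta_j^{-4}\le C_\gamma n^{-2/3}$.
\end{proof}

\begin{lemma}\label{lem-curve}
The density $f$ is non-increasing, and $f'\le-2f\log f$ wherever $f>1$. For $\ell\in(0,1)$ there is $\gamma>0$, depending only on $\ell$, such that
\[
\rho(t)\coloneqq F(t_\ell)-F(t)-(t_\ell-t)/\ell\;\ge\;\gamma\Delta(t)^2\qquad\text{for all }t.
\]
\end{lemma}

\begin{proof}
Write $t=\bar\Phi(x)$, or $t=2\bar\Phi(x)$ in the two-sided model. Then $f$ is an average of terms $g=e^{ux-u^2/2}$, with $u=\mu_j$ or $u=\pm\mu_j$ respectively. It is non-decreasing in $x$, and $f>1$ forces $x>0$. Each term satisfies $x\,\partial_xg\ge g\log g$, so $x\,\partial_xf\ge f\log f$ by Jensen's inequality. As $|dt/dx|\le2\phi(x)$ and $x\phi(x)\le1/4$, the bound on $f'$ follows.

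Let $y(v)=1/f(F^{-1}(v))$, so that the derivative of $\rho\circ F^{-1}$ is $(y-\ell)/\ell$. The function $y$ is non-decreasing, and $y'\ge2y^2\log(1/y)$ where $y<1$. If $\mu\ne0$, then $f$ is unbounded, so $y(v_\ell)=\ell$ at $v_\ell=F(t_\ell)$. Put $\eta=\min\{\ell,1-\ell\}/2$, and let $a>0$ be the minimum of $2y^2\log(1/y)$ over $|y-\ell|\le\eta$. Then
\[
|y(v)-\ell|\ge\min\{a|v-v_\ell|,\eta\}\ge\min\{a,\eta\}\,|v-v_\ell|.
\]
The same bound holds if $\mu=0$, when $y=1$ and $v_\ell=0$. Integrating from $v_\ell$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-rate}]
Write $Z$ for $Z_A$ when $A$ contains all indices, and $Z_0$ when it contains the nulls. There are almost surely no ties, so $R/m=F_m(\tau)$. Since $\E W_A(t_\ell)=0$, inequality~\eqref{eq-basic} reads $\E\rho(\tau)\le\E Z(\tau)$. The two lemmas give
\[
\gamma\,\E\Delta(\tau)^2\le\E Z(\tau)\le\frac\gamma2\,\E\Delta(\tau)^2+C_{\gamma/2}\,n^{-2/3},
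\]
which proves the first claim. The second follows from~\eqref{eq-null-regret} and Lemma~\ref{lem-max}, because $\alpha\,\Regret(\cR)\le\E Z_0(\tau)\le\E\Delta(\tau)^2+C_1n^{-2/3}$.
\end{proof}

\subsection{Attaining the Bayes risk}

\begin{proof}[Proof of Theorem~\ref{thm-bayes}]
Error control is Proposition~\ref{prop-adapt}. In the rest of the proof, $\pi_0=\P\{H_0=0\}$, $\ell=\alpha/\pi_0$, and $\tau=T_I$ (zero if $I=0$).

\medskip\noindent{\em Step 1: the scores are consistent.}
Write $\E[N(a,d)\mid\mu]=\nu(a,d)=\nu_0(a,d)+\nu_1(a,d)$, separating null from non-null indices. Given $\mu$, the $p$-value $p_i$ is independent of $a_i$ and has a non-increasing density. So $\nu(a,d)$ is non-increasing in $d$, and $\nu_0(a,d)$ does not depend on $d$. Define
\[
\bar T_i\coloneqq\frac{\nu(a_i,d^*)+m^{3/4}}{\nu(a_i,d_i)+m^{3/4}}\le1,\qquad
\tilde T_i\coloneqq\frac{\nu_0(a_i,d_i)}{\nu(a_i,d_i)},
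\]
and set both to one for the $2k=o(m)$ end indices.

Each count $N(a,d)$ splits into $2k+1$ sums over disjoint windows of the sequence. To each of these,~\eqref{eq-var} applies with $\kappa^2$ in place of $\kappa$. Hence $\operatorname{Var}(N(a,d)\mid\mu)\le(2k+1)\kappa^2m$. By Chebyshev's inequality and a union bound over at most $m^{1/8}$ pairs, $\max|N-\nu|\le m^{2/3}$ with probability tending to one. Therefore
\begin{equation}\label{eq-uniform}
\max_i|T_i-\bar T_i|\stackrel p\to0.
\end{equation}
Next, $0\le\bar T_i-\tilde T_i\le\{\nu_1(a_i,d^*)+m^{3/4}\}/\nu(a_i,d_i)$ away from the ends. Summing over the pairs $(a,d)$ gives
\begin{equation}\label{eq-bias}
\frac1m\sum_i\E|\bar T_i-\tilde T_i|\le\E\bigl[H_0\,2^k\,\P\{p_0>1-2^{-k}\mid\mu\}\bigr]+m^{-1/8}\to0.
\end{equation}
The limit holds by dominated convergence, since the density of $p_0$ decreases to zero at one when $\mu_0>0$.

Given $\mu$, the function of $(a,d)$ that defines $\tilde T_i$ minimizes the total expected squared error in predicting $1-H_i$ over $k<i\le m-k$. For fixed $j\le k$, one competitor is $\Lambda_i^{(j)}$, the conditional probability of $H_i=0$ given the context and bin at resolution $j$. With~\eqref{eq-uniform} and~\eqref{eq-bias}, this yields
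\[
\limsup_m\frac1m\sum_i\E(T_i-1+H_i)^2\le\E(\Lambda_0^{(j)}-1+H_0)^2 .
\]
The partitions refine as $j$ grows, and they generate the $\sigma$-field of the whole sequence. By martingale convergence, the right side tends to $\E(\Lambda_0-1+H_0)^2$. Since $T_i$ is a function of the data, Pythagoras' identity gives
\begin{equation}\label{eq-consistent}
\frac1m\sum_i\E(T_i-\Lambda_i)^2\to0.
\end{equation}

\medskip\noindent{\em Step 2: the budgets converge.}
The ergodic theorem gives $m_0/m\to\pi_0$. The limit in~\eqref{eq-bias} and the bound $\operatorname{Var}(\hat\pi_0\mid\mu)\le\kappa4^k/m$ then give $\hat\pi_0\stackrel p\to\pi_0$. By~\eqref{eq-pi0} and Scheff\'e's lemma, $(m_0/m)/\hat\pi_0\to1$ in $L^1$. Writing $b_i=b_i(S_i)$, Jensen's inequality gives
\begin{equation}\label{eq-budgets}
\sum_i\E\Bigl[(1-H_i)\Bigl|b_i-\frac\ell m\Bigr|\Bigr]\le\alpha\,\E\Bigl[\frac{m_0}m\Bigl|\frac1{\hat\pi_0}-\frac1{\pi_0}\Bigr|\Bigr]\to0.
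\end{equation}

\medskip\noindent{\em Step 3: the posterior along a slice.}
Let $S_i^\infty=(X_{i+j}-r_jX_i)_{j\ne0}$ and $\cF_i=\sigma(\mu,S_i^\infty)$. Then $\xi_i$ is independent of $\cF_i$, while $b_i$ and $c_i=c_i^*(S_i)$ are $\cF_i$-measurable. On $\{H_i=0\}$, the law of the data given $\cF_i$ is $Q_i(\cdot\mid S_i)$. If $\Pi_i$ is the law of $\mu_i$ given $S_i^\infty$, then
\[
\Lambda_i=\Pi_i\{0\}\Big/\int e^{uX_i-u^2/2}\,\Pi_i(du).
\]
On $\{H_i=0\}$ we have $0<\Pi_i\{0\}<1$ almost surely, the upper bound because $\Lambda_i<1$. So on this event, given $\cF_i$, $\Lambda_i$ is an increasing bijection of $(0,1)$ evaluated at $p_i$. Also $\bar T_i$ is a non-decreasing function of $p_i$ given $\cF_i$.

For a nonempty open interval $J\subset(0,1)$, we may therefore define
\[
e_i(J)\coloneqq\frac{1\{H_i=0,\ \Lambda_i\in J\}}{\P\{\Lambda_i\in J\mid\cF_i\}},\qquad\text{so that}\qquad\E[e_i(J)\mid\cF_i]=1-H_i,
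\]
with $0/0=0$. The noise is mixing, so $(\mu,\xi)$ is ergodic and $m^{-1}\sum_ie_i(J)\to\pi_0$ in $L^1$. The $e_i(J)$ are identically distributed and integrable. Hence~\eqref{eq-uniform} and~\eqref{eq-consistent} imply that, for every $\eta>0$,
\begin{equation}\label{eq-ui}
\frac1m\sum_i\E\bigl[e_i(J)\,1\{|T_i-\Lambda_i|+|\bar T_i-\Lambda_i|\ge\eta\}\bigr]\to0.
\end{equation}

\medskip\noindent{\em Step 4: the threshold converges.}
Fix $0<s<t<\alpha$, and let $J$ be the open middle third of $(s,t)$. If $\tau\le s$ and $s<T_i<t$, then $i$ is not eligible, so $c_i<t$. By~\eqref{eq-ui} and the ergodic limit,
\[
\frac1m\sum_i\P\{H_i=0,\,c_i<t\}=\frac1m\sum_i\E\bigl[e_i(J)1\{c_i<t\}\bigr]\ge\pi_0\P\{\tau\le s\}-o(1).
\]
These cutoffs are below the cap, so~\eqref{eq-clear} and~\eqref{eq-budgets} give
\begin{equation}\label{eq-supply}
\P\{I\ne0,\,H_I=0,\,\tau<t\}\ge\sum_i\E\bigl[b_i1\{H_i=0,\,c_i<t\}\bigr]\ge\alpha\P\{\tau\le s\}-o(1).
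\end{equation}

To bound the same probability from above, fix $\eta>0$ with $t+3\eta<1$. Let $A_i\in\cF_i$ be the event that $H_i=0$ and that $\bar T_i<t+\eta$ at the value of $p_i$ for which $\Lambda_i=t+3\eta$. Put $J'=(t+2\eta,t+3\eta)$. On $A_i$, monotonicity shows that $\Lambda_i\in J'$ implies $\Lambda_i-\bar T_i>\eta$. As $\P(A_i)=\E[e_i(J')1_{A_i}]$,~\eqref{eq-ui} gives $m^{-1}\sum_i\P(A_i)\to0$. By feasibility and~\eqref{eq-budgets},
\[
\sum_i\P(\{I=i\}\cap A_i)\le\sum_i\E[b_i1_{A_i}]\to0.
\]
If $H_i=0$, $\bar T_i<t+\eta$ and $\Lambda_i>t+3\eta$, then $A_i$ occurs, again by monotonicity. Using~\eqref{eq-uniform}, the left side of~\eqref{eq-supply} is therefore at most
\[
\E\bigl[\Lambda_I1\{I\ne0,\ \tau<t,\ \Lambda_I\le t+3\eta\}\bigr]+o(1)\le(t+3\eta)\P\{\tau\le t\}+o(1).
\]
Let $G(u)=\limsup_m\P\{\tau\le u\}$. Letting $\eta\downarrow0$, we have shown that $G(s)\le(t/\alpha)G(t)$ for all $0<s<t<\alpha$. Inserting intermediate points gives $G(s)\le(t/\alpha)^q$ for every $q$, so $G(s)=0$. Since $\tau\le\alpha$, we conclude that $\tau\stackrel p\to\alpha$.

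\medskip\noindent{\em Step 5: the risk.}
The excess risk over the rule $\{i:\Lambda_i\le\alpha\}$ is $(m\alpha)^{-1}$ times the expected sum of $|\Lambda_i-\alpha|$ over the indices where the two rules disagree. At such an index, $|\Lambda_i-\alpha|\le|\tau-\alpha|+|T_i-\Lambda_i|$. The excess risk thus tends to zero by Step 4 and~\eqref{eq-consistent}.
\end{proof}

\subsection{The polynomial-time procedure}

\begin{proof}[Proof of Theorem~\ref{thm-fast}]
Imagine that the resamples are drawn in advance for every $i$. For a null $i$, the vectors $X,X^1,\dots,X^m$ are exchangeable, so $\E[w_i(X)/\bar w_i]\le1$ with $0/0=0$. This is the soft-rank device of \citet{wr}. Hence $i$ is the last rejection with probability at most $\ell/m$, which proves control.

For the regret, all constants may depend on $\ell$ and $t_0$. As $|L|\le1/\alpha$, we may assume that $h$ is below a small constant, which forces $m$ to be large. Note that $nh^3=\log^3m$, and that $t_\ell\le\ell$ because $tf(t)\le1$. The densities of the $p_j$ are non-increasing. On $[t_0/2,(1+\ell)/2]$, they and their derivatives are bounded uniformly in $\mu_j$. By Lemma~\ref{lem-curve}, there are constants $\delta,\gamma>0$ such that $[t_\ell-2\delta,t_\ell+2\delta]$ lies in this range and $f'\le-\gamma$ on it. Let $J=[t_\ell-\delta,t_\ell+\delta]$.

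\medskip\noindent{\em Step 1: concentration along the slices.}
Let $\partial_i$ denote differentiation in the data along $\Sigma_i$. For a small constant $\varepsilon$, fixed below, call a data vector {\em regular} if
\[
|\hat f-K_h*f|\le h\ \text{ on }[t_\ell-\delta,1-2h],\qquad
\hat f'\le-\frac\gamma2\ \text{ on }J,\qquad
\max_i|\partial_i\hat f|\le\varepsilon h\ \text{ on }J.
\]
Fix $i$ and a point $t$ in the relevant range, and apply~\eqref{eq-bernstein} to each quantity.
\begin{itemize}
\item For $\hat f(t)$, the mean is $(K_h*f)(t)$, and $B,\sigma^2\le C/h$.
\item For $\hat f'(t)$, the mean is at most $-\gamma$, with $B\le Ch^{-2}$ and $\sigma^2\le Ch^{-3}$.
\item For $\partial_i\hat f(t)$, the summands are $\Sigma_{ij}\frac d{dX_j}K_h(p_j-t)$. Since $\sum_j\Sigma_{ij}^2\le\|\Sigma\|$, we have $B\le Ch^{-2}$ and $\sigma^2\le C/(nh^3)$. Gaussian integration by parts bounds the absolute mean by $Cm^{-1}\sum_j|\Sigma_{ij}|\le Cn^{-1/2}\le\varepsilon h/4$.
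\end{itemize}
So each of the three inequalities holds at $t$, with half of its margin to spare, except with probability $2\exp(-c\log^3m)$.

The law of $X+z\Sigma_i$ has a density with second moment $e^{z^2}$ relative to the law of $X$. By Cauchy--Schwarz, the same probability bound holds, with a smaller $c$, for each such vector with $|z|\le3\sqrt{\log m}$. All three quantities are $Cm$-Lipschitz in $(z,t)$. A union bound over $i$ and a grid of mesh $m^{-3}$ shows that, with probability at least $1-1/m$, the vector $X+z\Sigma_i$ is regular for all $i$ and all $|z|\le3\sqrt{\log m}$. We work on this event.

\medskip\noindent{\em Step 2: calibration rarely intervenes.}
At a regular vector, $f(t+h)-h\le\hat f(t)\le f(t-h)+h$ on $[t_\ell-\delta,1-2h]$. Hence $|\hat t-t_\ell|\le Ch$, and $\hat t$ is the unique solution in $J$ of $\hat f(t)=1/\{\ell(1-2h)\}$.

Suppose $w_i(X)>0$. Any vector with $w_i>0$ has $p_i\in[h,1-h]$, and any vector with $p_i\in[h,1-h]$ has $|X_i|\le\sqrt{2\log m}$. So every vector on the $i$th slice through $X$ with $p_i\in[h,1-h]$ is regular, and on this slice $w_i$ vanishes unless $p_i\in J$. Parametrize the slice, or each half of it in the two-sided model, by $p=p_i$. For $p\in J$, the implicit function theorem gives
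\[
\left|\frac{d\hat t}{dp}\right|\le\frac{2\varepsilon h}\gamma\,\sup_J\left|\frac{dX_i}{dp}\right|\le h,
\]
where the last inequality fixes $\varepsilon$. Substituting $u=p-\hat t(p)$ gives $\int_JK_h(p-\hat t(p))\,dp\le1/(1-h)$. Therefore
\[
\int w_i(x)\,Q_i(dx\mid S_i)\le\frac\ell m\cdot\frac{1-2h}{1-h}\le\frac\ell m(1-h).
\]
We always have $0\le mw_i/\ell\le C/h$. By Bernstein's inequality, the average of $mw_i/\ell$ over the resamples is at most $1-h/2$, except with probability $\exp(-cmh^3)\le1/m$. The observed vector adds at most $C/(mh)\le h/2$. Then $\bar w_i\le\ell/m$, and the drawn index becomes the last rejection.

\medskip\noindent{\em Step 3: the regret.}
We have shown that $|\tau-t_\ell|\le Ch$ with probability at least $1-2/m$. Thus $\E\rho(\tau)$ and $\E\Delta(\tau)^2$ are at most $Ch^2$. In the notation of the proof of Theorem~\ref{thm-rate},
\[
\Regret(\cR)=\E\bigl[\rho(\tau)-Z(\tau)+Z_0(\tau)/\alpha\bigr],
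\]
which is at most $Ch^2/\alpha$ by Lemma~\ref{lem-max}.
\end{proof}

\end{document}
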